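# A Short Proof of the Effect of Depth and Width on Local Minima

Claude

*Autonomous unpublished manuscript*

**Kawaguchi, Huang, and Kaelbling proved that a differentiable local minimum of a deep nonlinear network with enough weakly separated linear units is at least as good as basis function regression on the network's own layers, with a further gain from each hidden unit. We give a short, self-contained proof of this theorem for all depths, widths, output dimensions, and data sets. The original proof perturbs many layers at once and then removes the perturbations one by one. We use a single backward induction in which each step moves one weight matrix. The argument also shows that the bound is an equality.**

## 1 Introduction

The training loss of a neural network is nonconvex, so it is natural to ask how poor its local minima can be. For deep linear networks, local minima are global under broad conditions (Kawaguchi, 2016; Laurent & von Brecht, 2018; Zhang, 2019). For a class of residual networks, they are at least as good as the best linear predictor (Shamir, 2018; Kawaguchi & Bengio, 2019). Kawaguchi, Huang, and Kaelbling (2019a), cited below as KHK, obtained a guarantee of the latter kind for fully connected nonlinear networks in which some units act linearly on the training data. This is their main result (their theorem 2). They later treated the same structure within a general theory of output-preserving perturbations (Kawaguchi, Huang, & Kaelbling, 2019b).

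The difficulty is to show that the residual is orthogonal to the features of each layer when products of weight matrices are rank deficient. KHK expand the network in blocks and locate the layer at which the rank drops. They then perturb all intervening layers simultaneously, differentiate the perturbed product, and strip off its factors by induction. The elementary proof of Laurent and von Brecht (2018) for linear networks has the same plan. Zhang (2019) chooses the perturbations layer by layer, which is close to the singular case of our inductive step. That argument, also for linear networks, still starts from a simultaneous family of perturbations and relies on the theorem of Laurent and von Brecht.

In this paper, we show that the deep case needs no more than the argument for two weight matrices, applied once per layer. The ingredients are known. Rank-one perturbations along a null vector appear in all three proofs just described. The two-matrix argument, with its split into a full-rank and a singular case, is that of Kawaguchi and Bengio (2019, lemma 2). Trager, Kohn, and Bruna (2020) emphasize the set of parameters that share a given output. Our contribution is the induction hypothesis: the residual is orthogonal to layer $l$ *at every nearby parameter with the same output*. With this hypothesis, there is no block expansion, no search for the layer where the rank drops, no simultaneous perturbation, and no perturbed product to differentiate.

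## 2 Preliminaries

We keep the setting and most of the notation of KHK.

**2.1 Problem Formulation.** The inputs $X\in\mathbb R^{m\times d_0}$ and targets $Y\in\mathbb R^{m\times d_y}$ are arbitrary. The network has $H\ge1$ hidden layers. Its parameter vector $\theta$ collects the matrices $W^{(l)}\in\mathbb R^{d_{l-1}\times d_l}$ for $1\le l\le H+1$, where $d_{H+1}=d_y$. The layer outputs, prediction, and loss are

$$
\Phi^{(0)}=X,\qquad \Phi^{(l)}=\sigma^{(l)}(\Phi^{(l-1)}W^{(l)}),\qquad \hat Y=\Phi^{(H)}W^{(H+1)},\qquad L(\theta)=\tfrac12\|\hat Y(\theta)-Y\|_F^2 .
$$

The map $\sigma^{(l)}$ acts on each entry by a function $z\mapsto\max(az,z)$, where $a\le1$ may vary from entry to entry. This covers ReLU, leaky ReLU, the absolute value, and the identity. If $a<1$, we call $z=0$ a *kink*.

**2.2 Additional Notation.** We write $P[M]$ for the orthogonal projection onto the column space of $M$, and $P_N[M]=I-P[M]$. If $M$ has no columns, $P[M]=0$. The operator $\operatorname{vec}$ stacks columns, and $\otimes$ is the Kronecker product.

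The activation pattern $\Lambda^{l,k}$ is the $m\times m$ diagonal matrix of the slopes of unit $k$ of layer $l$ on the $m$ samples, with the value $0$ at a kink. Thus $\Phi^{(l)}_{\cdot,k}=\Lambda^{l,k}\Phi^{(l-1)}W^{(l)}_{\cdot,k}$. Substituting this identity for layers $H,\dots,l$ into $\hat Y$ and vectorizing gives, for $1\le l\le H$,

$$
\operatorname{vec}(\hat Y)=\sum_{k=1}^{d_l}D^{(l)}_kW^{(l)}_{\cdot,k},\tag{2.1}
$$

where

$$
D^{(l)}_{k_l}:=\sum_{k_{l+1},\dots,k_H}\big(W^{(l+1)}_{k_l,k_{l+1}}\cdots W^{(H)}_{k_{H-1},k_H}W^{(H+1)}_{k_H,\cdot}\big)^\top\otimes\Lambda^{l,k_l}\cdots\Lambda^{H,k_H}\Phi^{(l-1)} .
$$

For $l=H$, this reads $D^{(H)}_k=(W^{(H+1)}_{k,\cdot})^\top\otimes\Lambda^{H,k}\Phi^{(H-1)}$.

**2.3 Differentiable Points.** We call $\theta$ *differentiable* if every preactivation that lies at a kink at $\theta$, if there are any, stays there for all nearby parameters. Near such a point, each unit stays on the same linear piece for each sample, and the activation patterns are constant. Since $D^{(l)}_k$ depends on $W^{(l)}$ only through these patterns, equation 2.1 shows that $D^{(l)}_k$ is the Jacobian of $\operatorname{vec}(\hat Y)$ with respect to $W^{(l)}_{\cdot,k}$.

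KHK do not define the term, but this is the property used in their lemma 1 and equation A.1. Appendix B, which the proof does not need, shows that it is equivalent to differentiability of the layer outputs near $\theta$. It also shows that their theorem would be false if only $L$ or $\hat Y$ were required to be differentiable.

## 3 Shallow Networks with Scalar-Valued Output

The two-matrix argument is easiest to see when $H=d_y=1$. Let $\theta$ be a local minimum with residual $r=\hat Y-Y$. Suppose that one hidden unit, with incoming weights $w$ and outgoing weight $b$, has positive preactivation on every sample. We claim that $X^\top r=0$.

The gradient with respect to $w$ is $bX^\top r$, which settles the case $b\ne0$. If $b=0$, replacing $w$ by $w+v$ for small $v$ leaves the output unchanged, so the new point is a local minimum with the same residual. The derivative with respect to $b$ then gives $(X(w+v))^\top r=0$. Subtracting the equation for $v=0$ proves the claim.

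In the second case, orthogonality to the hidden layer at nearby minima yields orthogonality to the layer before it. This implication can be repeated at any depth.

## 4 Deep Nonlinear Neural Networks with Local Structure

**4.1 Weakly Separated Linear Units.** The following is definition 1 of KHK in the case $n=d_y$ used by their theorem. We omit the conditions on the output layer, which hold automatically.

**Definition 1.** *For $t\in\{0,\dots,H\}$, we write $\theta\in\Theta_{d_y,t}$ if there are sets $S^{(l)}\subseteq\{1,\dots,d_l\}$ such that, for all $t<l\le H$:*

  i. *$|S^{(l)}|\ge d_y$.*

  ii. *$\Phi^{(l)}_{\cdot,k}=\Phi^{(l-1)}W^{(l)}_{\cdot,k}$ for all $k\in S^{(l)}$.*

  iii. *If $l<H$, then $W^{(l+1)}_{k',k}=0$ for all $k'\in S^{(l)}$ and $k\notin S^{(l+1)}$.*

We call the units in these sets *selected*, and we put $S^{(H+1)}=\{1,\dots,d_y\}$. A selected unit acts linearly on the data and feeds only selected units, but it may receive input from any unit. With the sets fixed, $\mathcal I$ denotes the linear space of parameters that satisfy condition iii.

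**4.2 Theoretical Result.** For a subsequence $S\subseteq(t,\dots,H)$, form the block rows $\Phi^{(S)}=[\Phi^{(l)}]_{l\in S}$ and $\bar\Phi^{(S)}=[I_{d_y}\otimes\Phi^{(l)}]_{l\in S}$. Order the hidden units $(l,k)$ lexicographically, and define recursively

$$
Q^{(l)}_k:=N^{(l)}_kP_N[\bar\Phi^{(S)}]D^{(l)}_k,\qquad N^{(l)}_k:=P_N\Big[\,[Q^{(l')}_{k'}]_{(l',k')<(l,k)}\Big].\tag{4.1}
$$

**Theorem 1.** *Let $t\in\{0,\dots,H\}$, and let $\theta\in\Theta_{d_y,t}$ be a differentiable local minimum of $L$. Then for every subsequence $S\subseteq(t,\dots,H)$, possibly empty,*

$$
L(\theta)=\underbrace{\frac12\big\|P_N[\Phi^{(S)}]Y\big\|_F^2}_{\min_R\frac12\|\Phi^{(S)}R-Y\|_F^2}-\sum_{l=1}^H\sum_{k=1}^{d_l}\underbrace{\frac12\Big\|P\big[N^{(l)}_kP_N[\bar\Phi^{(S)}]D^{(l)}_k\big]\operatorname{vec}(Y)\Big\|_2^2}_{\text{gain from unit }(l,k)} .\tag{4.2}
$$

Theorem 2 of KHK is this statement with $\le$ in place of $=$. We prove theorem 1 in section A.1 from a single lemma. The idea is to replace the scalar $b$ of section 3 by the matrix $B$ that carries the selected units of a layer to the output. By condition i, $B$ is either invertible or has a left null vector, and these alternatives play the roles of $b\neq0$ and $b=0$.

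The same proof applies when the edges in condition iii are absent from the architecture. This gives corollary 1 of KHK, again with equality (see section A.2).

**Corollary 1.** *Let $\theta\in\Theta_{d_y,t}$ be a differentiable local minimum of $L|_{\mathcal I}$. Then equation 4.2 holds for every $S\subseteq(t,\dots,H)$, provided that in equations 4.1 and 4.2 we delete from each $D^{(l)}_k$ the columns belonging to weights that condition iii fixes at zero.*

Corollary 2 of KHK, on strongly separated units, is a special case of theorem 1, because such units satisfy definition 1.

**Remark 1.** Lemma 1 in appendix A uses no regularity of the unselected units. Its proof also applies unchanged to any differentiable loss $f(\hat Y)$, with $r=\nabla f(\hat Y)$. If $f$ is convex, it follows that
$$f(\Phi^{(S)}R)\ge f(\hat Y)+\langle r,\Phi^{(S)}R-\Phi^{(H)}W^{(H+1)}\rangle=f(\hat Y)\quad\text{for all }R.$$
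With identity activations, $t=0$, and $S=(0)$, this is the theorem of Laurent and von Brecht (2018) for hidden layers at least as wide as the output.

## 5 Conclusion

We have derived the main theorem of KHK from one backward induction and one orthogonal projection. The induction treats all layers in a single pass because its hypothesis covers every nearby parameter with the same output. As in the original theorem, the formula for the loss concerns differentiable local minima, and some restriction of this kind is necessary (see example 1).

## Appendix A: Proofs

The following lemma contains the whole induction.

**Lemma 1.** *Fix $t$ and sets $S^{(l)}$ that satisfy condition i. Let $U$ be an open subset of $\mathcal I$ on which condition ii holds, and let $\theta$ minimize $L$ over $U$. Put $r=\hat Y(\theta)-Y$ and $F=\{\theta'\in U:\hat Y(\theta')=\hat Y(\theta)\}$. Then for $t\le l\le H$,*

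$$
\Phi^{(l)}(\theta')^\top r=0\quad\text{for all }\theta'\in F.\tag{A.1}
$$

**Proof.** Every point of $F$ minimizes $L$ over $U$ and has residual $r$. For $l=H$, equation A.1 is therefore the vanishing of the gradient with respect to $W^{(H+1)}$.

Let $t\le l<H$, and assume equation A.1 for $l+1$. Fix $\theta'\in F$ and write $\Phi=\Phi^{(l)}(\theta')$. Obtain $\theta'_\Delta$ from $\theta'$ by adding a small matrix $\Delta\in\mathbb R^{d_l\times|S^{(l+1)}|}$ to the selected columns of $W^{(l+1)}$. Condition iii does not constrain these columns, so $\theta'_\Delta\in U$.

In layer $l+1$, only the selected outputs change, and they change by $\Phi\Delta$. This change reaches no unselected unit (condition iii), and the selected units pass it on linearly (condition ii). Hence

$$
\hat Y(\theta'_\Delta)=\hat Y(\theta')+\Phi\Delta B,\qquad B=A^{(l+2)}\cdots A^{(H+1)}\in\mathbb R^{|S^{(l+1)}|\times d_y},
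$$

where $A^{(j)}$ is the submatrix of $W^{(j)}(\theta')$ with rows $S^{(j-1)}$ and columns $S^{(j)}$. By condition i, $B$ has at least as many rows as columns, which leaves two cases.

*Case 1: $B$ is invertible.* The gradient of $L(\theta'_\Delta)$ at $\Delta=0$ is $\Phi^\top rB^\top$. It vanishes, so $\Phi^\top r=0$.

*Case 2: $u^\top B=0$ for some $u\ne0$.* Take $\Delta=vu^\top$ for any small $v\in\mathbb R^{d_l}$. Then $\Delta B=0$, so $\theta'_\Delta\in F$. Apply the induction hypothesis at $\theta'_\Delta$ and at $\theta'$, and subtract:

$$
0=(\Phi\Delta)^\top r=u\,(v^\top\Phi^\top r).
$$

Thus $v^\top\Phi^\top r=0$ for all small $v$, so $\Phi^\top r=0$. $\square$

**A.1 Proof of Theorem 1.** Since $\theta$ is differentiable, condition ii persists near $\theta$. Lemma 1 therefore applies with $U$ a small neighborhood of $\theta$ in $\mathcal I$. Put $y=\operatorname{vec}(Y)$, $\hat y=\operatorname{vec}(\hat Y)$, and

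$$
M=\big[\,\bar\Phi^{(S)}\;\;D^{(1)}_1\;\cdots\;D^{(H)}_{d_H}\big].
$$

The vector $\hat y-y$ is orthogonal to the columns of $\bar\Phi^{(S)}$ by lemma 1, and to those of each Jacobian $D^{(l)}_k$ because $\nabla L(\theta)=0$. By equation 2.1 with $l=1$, $\hat y$ lies in the column space of $M$. Hence $\hat y=P[M]y$.

Equation 4.1 is the Gram-Schmidt process on the blocks of $M$: it removes from each block its components along all earlier blocks. The column space of $M$ is thus the orthogonal direct sum of those of $\bar\Phi^{(S)}$ and the $Q^{(l)}_k$. By the Pythagorean theorem,

$$
2L(\theta)=\|y\|_2^2-\|P[M]y\|_2^2=\big\|P_N[\bar\Phi^{(S)}]y\big\|_2^2-\sum_{l,k}\big\|P[Q^{(l)}_k]y\big\|_2^2 .
$$

The column space of $\bar\Phi^{(S)}$ consists of the vectors $\operatorname{vec}(\Phi^{(S)}R)$, so the first term on the right equals $\|P_N[\Phi^{(S)}]Y\|_F^2$. $\square$

**A.2 Proof of Corollary 1.** Lemma 1 requires minimality only within $\mathcal I$. The retained columns of $D^{(l)}_k$ are derivatives with respect to free weights, so they are still orthogonal to $\hat y-y$. No column of any $D^{(1)}_k$ is deleted, so $\hat y$ still lies in the column space of $M$. The rest of section A.1 is unchanged. $\square$

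## Appendix B: The Differentiability Assumption

This appendix checks that section 2.3 agrees with the other natural ways to say that the layers of the network are differentiable.

**Proposition 1.** *The following are equivalent: (a) $\theta$ is differentiable in the sense of section 2.3; (b) all patterns $\Lambda^{l,k}$ are constant near $\theta$; (c) all $\Phi^{(l)}$ are differentiable near $\theta$. If no activation is the identity, these are also equivalent to: (d) all $\Phi^{(l)}$ are differentiable at $\theta$.*

**Proof.** Statement a implies b by continuity. Under b, the $\Phi^{(l)}$ are polynomials near $\theta$, which gives c and d.

Assume c, and suppose inductively that a holds for the layers before $l$. On a small box around $\theta$, a preactivation $z$ of layer $l$ is then affine in each weight separately. Suppose that $z$ is at a kink at $\theta$. Along a coordinate segment through a zero of $z$, the unit's output is differentiable only if $z$ has slope zero. Changing one coordinate at a time gives $z=0$ on the whole box, which proves a.

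Finally, assume d with no identity activations, and fix a sample. If its input to a layer is nonzero, no preactivation of that layer is zero, since otherwise that unit would be nondifferentiable in its incoming weights. So the first hidden layer whose output vanishes on a nonzero sample, if there is one, consists of ReLUs with negative preactivations. All later preactivations then vanish identically near $\theta$, as do all preactivations of a zero sample. This proves a. $\square$

Smoothness of the loss or of the prediction alone is not enough, even for the inequality stated by KHK.

**Example 1.** Take $X=Y=1$ and the ReLU network $\hat Y=w_3\,\sigma(w_2\,\sigma(w_1))$. Near $\theta=(0,-1,1)$, we have $\hat Y\equiv0$ and $L\equiv\frac12$, so both are smooth and $\theta$ is a local minimum. Both preactivations vanish at $\theta$, so $\theta\in\Theta_{1,0}$. For $S=(0)$, however, the right-hand side of equation 4.2 is $0$.
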